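# A short convergence proof for primal-dual constraint aggregation, with a sharp step-size condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem for Davidson's primal-dual constraint aggregation method. The setting is the original one: a convex objective, a compact convex set, linear equality constraints with a Lagrange multiplier, and inexactly solved subproblems. The monotonicity estimate is proved under the original hypotheses, with twice the original constant. The second assertion, that all limit points are optimal, is false as originally stated, because the primal and dual step-sizes $\alpha_k,\beta_k$ may be too small. We prove it when $\sum_k\min\{\alpha_k,\beta_k\}=\infty$. We also show that every admissible parameter sequence violating this condition fails on some problem.

## 1 The method and its convergence

Let $f:\mathbf R^n\to\mathbf R$ be convex, let $X\subset\mathbf R^n$ be convex and compact with diameter $d$, and let $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$. The problem is

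$$\min\{f(x)\mid x\in X,\ Ax=b\}.\tag{P}$$

Its optimal value is $f_*$ and its solution set is $\mathcal X_*$. Norms are Euclidean, and $L_A=\max_{|h|=1}|Ah|^2$. As in [1], we assume:

**A1:** the set $KKT(P)$ of pairs $(x^*,p^*)\in\mathcal X_*\times\mathbf R^m$ with $0\in\partial f(x^*)+A^Tp^*+N_X(x^*)$ is nonempty. Here $N_X$ is the normal cone.

The inclusion says that $x^*$ minimizes the Lagrangian over $X$:

$$f(u)+\langle p^*,Au-b\rangle\ge f_*,\qquad u\in X.\tag{1}$$

Indeed, if $w^*\in\partial f(x^*)$ is the subgradient it provides, then $f(u)-f_*\ge\langle w^*,u-x^*\rangle\ge-\langle p^*,Au-b\rangle$.

At an iterate $x^k$, constraint aggregation replaces the system $Ax=b$ by one of its consequences. This gives the larger set

$$\mathcal X_k=\{x\in X\mid\langle Ax^k-b,Ax-b\rangle=0\}\supseteq\mathcal X_*.$$

The idea is due to Ermoliev, Kryazhimskii and Ruszczyński [2]. Davidson studied a proximal version in [3] and introduced the primal-dual version below in [1]. The only earlier proof of its convergence known to me is that of [1, Theorem 1]. Briceño-Arias and López Rivera [4] treat a related but different method, which projects onto a selection of the constraints.

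**Method 1** ([1]). Take $x^0\in X$ and $p^0\in\mathbf R^m$. For $k=0,1,\dots$:

1. Approximately minimize $f(x)+\langle p^k,Ax-b\rangle+(\gamma_k/2)|x-x^k|^2$ over $\mathcal X_k$. That is, for tolerances $\mu_k,\eta_k\ge0$, find $u^k\in X$ and $w\in\partial f(u^k)$ with
$$\langle w+A^Tp^k+\gamma_k(u^k-x^k),\,x-u^k\rangle\ge-\mu_k,\qquad x\in\mathcal X_k,\tag{2}$$
$$|\langle Ax^k-b,Au^k-b\rangle|\le\eta_k.\tag{3}$$
2. With $h^k=u^k-x^k$ and $r^k=Au^k-b$, put
$$x^{k+1}=x^k+\alpha_kh^k,\qquad p^{k+1}=p^k+\beta_kr^k.$$

Conditions (a)–(d) below are those of [1]. Condition (e) does not appear there. Theorem 2 will show that statement (i) is false without it and that it cannot be weakened.

**Theorem 1.** *Assume A1, and for every $k$ let*

*(a) $\gamma_k>0$;*

*(b) $\mu_k\le(\gamma_k/2)|h^k|^2$ and $\eta_k\le\frac14|Ax^k-b|^2$;*

*(c) $\alpha_k$ obey one of the rules*

$$\text{A.}\quad 0<\alpha_k\le\frac1{2(1+L_A/\gamma_k^2)},\qquad\qquad\text{B.}\quad 0<\alpha_k\le\frac{|h^k|^2}{2(|h^k|^2+|r^k|^2/\gamma_k^2)},$$

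*where the bound in B is read as $1/2$ if it has the form $0/0$;*

*(d) $\beta_k=\alpha_k/\gamma_k$.*

*Then:*

*(i) the sequence $\{x^k\}$ is bounded, and all its limit points lie in $\mathcal X_*$ provided that*

$$\sum_k\min\{\alpha_k,\beta_k\}=\infty;\tag{e}$$

*(ii) whether or not (e) holds, for all $(x^*,p^*)\in KKT(P)$ and all $k$,*

$$|x^{k+1}-x^*|^2+|p^{k+1}-p^*|^2\le|x^k-x^*|^2+|p^k-p^*|^2-\frac{\alpha_k}2|h^k|^2.$$

*In particular, the distance from $(x^k,p^k)$ to $KKT(P)$ does not increase.*

The proof rests on a single number, the Lagrangian gap

$$G_k=f(u^k)+\langle p^k,r^k\rangle-f_*.$$

Up to quadratic terms, the primal step lowers the squared primal distance by at least $2\beta_kG_k$, and the dual step raises the squared dual distance by at most the same amount. Adding these two facts gives (ii), and using the first one again gives (i).

**Proof.** Both rules give $\alpha_k\le1/2$, so $\{x^k\}$ stays in $X$ and is bounded. By (3) and (b),

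$$L_A|h^k|^2\ge|r^k-(Ax^k-b)|^2\ge|r^k|^2+|Ax^k-b|^2-2\eta_k\ge|r^k|^2.\tag{4}$$

Hence rule A implies rule B, and rule B gives

$$\alpha_k^2|h^k|^2+\beta_k^2|r^k|^2\le(\alpha_k/2)|h^k|^2.\tag{5}$$

*Statement (ii).* For any $x^*\in\mathcal X_*$, convexity of $f$, (2) and (b) yield

$$f_*-f(u^k)\ge\langle w,x^*-u^k\rangle\ge\langle p^k,r^k\rangle+\gamma_k\langle h^k,u^k-x^*\rangle-(\gamma_k/2)|h^k|^2.$$

Since $u^k=x^k+h^k$, this says $2\langle h^k,x^k-x^*\rangle\le-2G_k/\gamma_k-|h^k|^2$. Inequality (1) at $u=u^k$ says $\langle r^k,p^k-p^*\rangle\le G_k$. Expanding the squares, we get

$$|x^{k+1}-x^*|^2\le|x^k-x^*|^2-2\beta_kG_k-\alpha_k|h^k|^2+\alpha_k^2|h^k|^2,\tag{6}$$

$$|p^{k+1}-p^*|^2\le|p^k-p^*|^2+2\beta_kG_k+\beta_k^2|r^k|^2.\tag{7}$$

Add these and apply (5). This proves (ii).

*Statement (i).* By (ii), $\{p^k\}$ is bounded and $\sum_k\alpha_k|h^k|^2<\infty$. Put $\rho_k=\operatorname{dist}(x^k,\mathcal X_*)^2$ and fix $\varepsilon>0$. There is a $\delta>0$ such that, for every $k$,

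$$\rho_{k+1}>\varepsilon\quad\Longrightarrow\quad|h^k|\ge\delta\ \text{ or }\ G_k\ge\delta.\tag{8}$$

Otherwise, by compactness, there is a sequence of indices along which $\rho_{k+1}>\varepsilon$, $h^k\to0$, $\limsup G_k\le0$ and $u^k\to\bar u\in X$. Along it $r^k\to0$ by (4), so $A\bar u=b$ and $f(\bar u)\le f_*$. Then $x^{k+1}\to\bar u\in\mathcal X_*$, a contradiction.

Let $K=\{k:|h^k|\ge\delta\}$. Then $\sum_{k\in K}\alpha_k<\infty$, so (e) gives $\sum_{k\notin K}\beta_k=\infty$. Moreover,

$$\rho_{k+1}\le\begin{cases}\rho_k+d^2\alpha_k,&k\in K,\\ \max\{\varepsilon,\ \rho_k-2\delta\beta_k\},&k\notin K.\end{cases}\tag{9}$$

The first line follows from convexity of $\operatorname{dist}(\cdot,\mathcal X_*)^2$. The second follows from (8) and (6), with $x^*$ the solution nearest to $x^k$.

If $\rho_k>\varepsilon$ for all large $k$, summing (9) gives $\rho_k\to-\infty$, which is impossible. So $\rho_j\le\varepsilon$ for arbitrarily large $j$. After such a $j$, (9) keeps $\rho_k$ at most $\varepsilon+d^2\sum_{i\in K,\,i\ge j}\alpha_i$. These tails tend to zero, so $\limsup\rho_k\le\varepsilon$. Hence $\rho_k\to0$, which proves (i). ∎

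**Remark 1. Comparison with the original proof.** The squared primal-dual distance and the residual estimate (4) come from [1]. There, (ii) is obtained with constant $\alpha_k/4$, by combining two variational inequalities through monotonicity of $\partial f$ and then treating the two rules in turn. Statement (i) needs a further estimate of the objective. Here the inequalities combine by cancellation of $G_k$, both rules enter through (5), and (6) serves for both statements.

The argument for (i) in [1] passes from (ii) to $h^k\to0$ and then uses $f(u^k)-f_*\le O(|h^k|)$. These steps tacitly rely on $\inf\alpha_k>0$ and $\sup\gamma_k<\infty$, which imply (e). In that case our proof can stop at (8): we have $h^k\to0$ and $G_k\le\gamma_kd|h^k|\to0$, so $\rho_{k+1}\le\varepsilon$ for all large $k$. The recursion (9) is needed only for parameters outside this case.

**Remark 2. Origin of the ingredients.** Adding a primal and a dual inequality written in Lagrangian values is a standard device for proximal multiplier methods; see Chen and Teboulle [5]. Absorbing a relative error into the proximal term is familiar from Solodov and Svaiter [6]. The last paragraph of the proof adapts the classical argument for subgradient methods with a divergent series of steps [7, Chapter 2]. No result from these works is invoked.

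**Remark 3. Convergence of the whole sequence.** Under (a)–(e), $\{x^k\}$ converges to a single solution. This follows by Opial's argument [8]. Fix a multiplier $p^*$. Since (6) holds for every solution, $|x^k-y|^2+|p^k-p^*|^2$ is nonincreasing for each $y\in\mathcal X_*$. If $y,y'$ are limit points of $\{x^k\}$, it follows that $|x^k-y|^2-|x^k-y'|^2$ converges. Along suitable subsequences it tends to $-|y-y'|^2$ and to $|y-y'|^2$, so $y=y'$.

### 1.1 Necessity of the step-size condition

Condition (e) holds, for example, if $\gamma_k$ stays in a compact subinterval of $(0,\infty)$ and $\alpha_k$ equals the upper bound in either rule. It does not follow from (a)–(d). The next theorem shows that no weaker condition on $\{\alpha_k\}$ and $\{\gamma_k\}$ guarantees (i) for all problems.

**Theorem 2.** *Let $L\ge0$, and let sequences $\gamma_k>0$, $0<\alpha_k\le1/2$ and $\beta_k=\alpha_k/\gamma_k$ be given with $\sum_k\min\{\alpha_k,\beta_k\}<\infty$. Then there are a problem (P) satisfying A1, with $L_A=L$, and a starting point with the following property. Method 1, run with these parameters and exact subproblem solutions, satisfies (a)–(d) under rule B, and $\{x^k\}$ converges to a nonoptimal point.*

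**Proof.** By dominated convergence, there is a $c\in(0,1]$ with $\sum_k\min\{\alpha_k,c\beta_k\}\le1/2$. Take

$$X=[0,1]\times[-1,1],\qquad f(x)=cx_1,\qquad Ax=\sqrt L\,x_2,\qquad b=0.$$

Every solution has $x_1=0$, and A1 holds with $p^*=0$. Start from $x^0=(1,0)$ and $p^0=0$.

If $x_2^k=0$ and $p^k=0$, then $\mathcal X_k=X$ and

$$u^k=(\max\{0,\,x_1^k-c/\gamma_k\},\,0),\qquad r^k=0.$$

So these two equalities persist for all $k$, and rule B reduces to $\alpha_k\le1/2$. Finally,

$$0\le x_1^k-x_1^{k+1}=\alpha_k\min\{x_1^k,\,c/\gamma_k\}\le\min\{\alpha_k,c\beta_k\}.$$

Thus $x_1^k$ decreases to a limit that is at least $1/2$. ∎

Since $L$ is arbitrary, the example also covers sequences that obey rule A. In particular, (i) can fail with $\gamma_k=2^k$ even when $\alpha_k$ is the largest step either rule allows.

### 1.2 The variant with two aggregates

Method 3 of [1] has the same updates as Method 1. Its point $u^k$ is the exact minimizer of $f(x)+(\gamma_k/2)|x-x^k|^2$ over

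$$\{x\in\mathcal X_k\mid\langle p^k,Ax-b\rangle=0\}.$$

**Theorem 3.** *Under A1, (a), (c) and (d), statement (ii) of Theorem 1 holds for this method. If (e) also holds, so does statement (i).*

**Proof.** The proof of Theorem 1 uses (2) only at points $x^*\in\mathcal X_*$. These points are feasible for the subproblem, so some $w\in\partial f(u^k)$ satisfies $\langle w+\gamma_kh^k,x^*-u^k\rangle\ge0$ for all of them. Also $\langle A^Tp^k,x^*-u^k\rangle=-\langle p^k,r^k\rangle=0$. Thus (2) holds on $\mathcal X_*$ with $\mu_k=0$, and (3) holds with $\eta_k=0$. The same proof applies. ∎

## 2 Conclusions

Both parts of the convergence theorem follow from the pair of estimates (6) and (7), in which the Lagrangian gap appears with opposite signs. Under A1 and the original conditions (a)–(d), the monotonicity estimate always holds. Optimality of limit points needs one further condition on the parameters, and $\sum_k\min\{\alpha_k,\beta_k\}=\infty$ is the weakest one that works for all problems.
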